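# Linear-Time Approximation Scheme for Weighted Metric Clustering via Pivot Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Weighted Metric Clustering*, we split $n$ points of a metric space into $k$ clusters, and a pair $u\in C_i$, $v\in C_j$ pays $A_{ij}d_{uv}$ for a given symmetric non-negative matrix $\mathbf A$. Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev obtained a $(1+\varepsilon)$-approximation in time $n^{\mathrm{poly}(k/\varepsilon)}$.

We give a randomized $(1+\varepsilon)$-approximation with running time
$$n\cdot \mathrm{poly}(k/\varepsilon)+2^{O(k\varepsilon^{-2}\log^2(k/\varepsilon))},$$
regardless of the entries of $\mathbf A$ and the aspect ratio of the metric. The dependence on $n$ is optimal. For fixed $\varepsilon$, the exponent is optimal up to logarithmic factors under the randomized Exponential Time Hypothesis. Even for $\mathbf A=I$, the best published fixed-parameter scheme we know of is superlinear in $n$ and doubly exponential in $k$. Our algorithm also handles assignment costs, powers of metrics, and sums of several objectives. The last extension answers a question of Avdiukhin et al.

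## 1 Introduction

An instance of Weighted Metric Clustering [Avdiukhin et al., 2024] consists of an $n$-point metric space $(V,d)$ and a symmetric non-negative $k\times k$ matrix $\mathbf A$. A solution is a labeling $\ell\colon V\to[k]$, with possibly empty clusters $C_i=\ell^{-1}(i)$. We minimize
$$\mathrm{cost}(\ell)=\sum_{i,j=1}^k\sum_{u\in C_i}\sum_{v\in C_j}A_{ij}\,d_{uv}.\tag{$\star$}$$
The known approximation scheme for ($\star$) solves a linear program of size $n^{\mathrm{poly}(k/\varepsilon)}$. We show that time linear in $n$ suffices, although the distance matrix has $n^2$ entries.

Our proof applies to a wider problem. Fix a constant $\rho\ge1$. A *$\rho$-metric* is a symmetric non-negative function with $d_{uu}=0$ and $d_{uv}\le\rho(d_{uz}+d_{zv})$ for all $u,v,z$. Each pair of labels has its own $\rho$-metric $d^{ij}=d^{ji}$, and giving label $i$ to point $u$ costs $h(u,i)\ge0$. The objective is
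$$\mathrm{cost}(\ell)=\sum_{u\in V}h(u,\ell(u))+\sum_{u,v\in V}d^{\,\ell(u)\ell(v)}_{uv}.\tag{$\star\star$}$$
An instance is *single-metric* if $d^{ij}=A_{ij}d$ for one $\rho$-metric $d$. The following problems are special cases.

**Min-$k$-Sum and Clustering on Manifolds.** Metric Min-$k$-Sum is ($\star$) with $\mathbf A=I$. Other matrices describe clusters arranged in a chain, ring, or grid. Since $d^p$ is a $2^{p-1}$-metric for $p\ge1$, we may also raise distances to a fixed power.

**Metric Multiway Cut and Label Lists.** A large value of $h(u,i)$ forbids label $i$ at $u$. A sufficient value can be found in linear time, because each $d^{ij}$ is at most $2\rho$ times the largest distance from one fixed point. Thus we can pin terminals to clusters or give every point a list of allowed labels.

**Sums of Objectives.** A sum of $m$ objectives ($\star$) with matrices $\mathbf A^{(t)}$ and metrics $d^{(t)}$ has the form ($\star\star$), with $d^{ij}=\sum_tA^{(t)}_{ij}d^{(t)}$. Evaluating $d^{ij}$ multiplies the running time by $O(m)$.

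## 2 Previous Work and Our Results

**Arbitrary Matrices.** Avdiukhin et al. [2024] introduced ($\star$) and gave a randomized PTAS for fixed $k$. With the parameters of their Theorem 5.1, it uses $\Theta(k^{15}\varepsilon^{-17}\log k)$ rounds of the Sherali–Adams hierarchy, and this number appears in the exponent of $n$. We know of no faster scheme for general $\mathbf A$. They left open the extensions to sums of objectives and to cardinality constraints.

**Min-$k$-Sum.** More is known for $\mathbf A=I$. The table lists the running times of $(1+\varepsilon)$-approximations in general metrics.

| Reference | Matrix | Running time |
|---|---|---|
| Indyk [1999] | $I$, $k=2$ | $n^{1+o(1)}\,2^{\mathrm{poly}(1/\varepsilon)}$ |
| Fernandez de la Vega et al. [2003] | $I$ | $n^{3k}\,2^{O(\varepsilon^{-k^2})}$ |
| Karthik C. S. et al. [2026] | $I$ | $n^{1+o(1)}\,2^{2^{O(k\log(k/\varepsilon))}}$ |
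| Avdiukhin et al. [2024] | any | $n^{\mathrm{poly}(k/\varepsilon)}$ |
| This paper | any | $n\,\mathrm{poly}(k/\varepsilon)+2^{\tilde O(k/\varepsilon^2)}$ |

The schemes for Min-$k$-Sum group nearby clusters and split each group by maximizing a cut. This uses the fact that, for $\mathbf A=I$, different clusters do not interact. For general $\mathbf A$, a tiny cluster can determine most of the cost of a huge one.

### 2.1 Main Result

We charge unit time for reading an input value, an arithmetic operation, a comparison, a rounded logarithm, and a random draw. Hidden constants depend only on $\rho$.

**Theorem 2.1.** *Let $n,k\ge2$ and $\varepsilon\in(0,1/2]$. There is a randomized algorithm for ($\star\star$) that, with probability at least $3/4$, returns a labeling of cost at most $(1+\varepsilon)\mathrm{OPT}$. On single-metric instances, and in particular for ($\star$), its running time is*
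$$n\cdot\mathrm{poly}(k/\varepsilon)+2^{O(k\varepsilon^{-2}\log^2(k/\varepsilon))}.$$
*On arbitrary instances, the second term is multiplied by $2^{O(k^3\log k)}$.*

Two routine reductions, given in Appendix E, limit further improvement.

**Proposition 2.2.** *Assume the randomized Exponential Time Hypothesis (ETH).*

1. *No algorithm approximates ($\star$) within any finite factor in time $2^{o(k)}\mathrm{poly}(n)$.*
2. *If cluster sizes are prescribed, then ($\star$) has no polynomial-time $(2-\varepsilon)$-approximation for any fixed $\varepsilon>0$, even for $k=2$.*

**Our Techniques.** We start from the *clustering profiles* of Avdiukhin et al., which record a size and a center for each cluster. A profile defines weights $w(u,i)$ whose products bound all pairwise costs. Once unnecessarily heavy labels are discarded, the instance is a dense constraint satisfaction problem with respect to a non-uniform measure. A small additive error in that problem is a small fraction of OPT. Weighting points to make a metric instance dense was used for maximization by Fernandez de la Vega and Kenyon [2001] and Fernandez de la Vega et al. [2005].

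Two obstacles remain, and overcoming them is our main contribution.

- We cannot enumerate the centers, and an optimal cluster may be too small to sample. We add a logarithmic penalty on cluster sizes. Its minimizer is nearly optimal, and adaptive sampling finds a center in each of its clusters.
- We cannot scan $V$ for every guess. We build one *pivot tree*, whose size is polylogarithmic in $n$ for fixed $k$. Its pivots bound the smallest weight of every point under every profile. Candidates are generated and compared by sampling from this tree, and only the winner is written out.

Several tools are borrowed. Adaptive center sampling follows Arthur and Vassilvitskii [2007]; Karthik C. S. et al. [2026] also sample centers adaptively. The recursive partition by distance scales is related to the coresets of Edwards and Varadarajan [2005] and Feldman and Schulman [2012]. Our dense subroutine is a fractional version of the hybrid method of Goldreich, Goldwasser, and Ron [1998], with a single guessed sample as in Mathieu and Schudy [2008]. We prove all the versions we need.

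## 3 Application to Hierarchical Clustering

The depth-based objective of Avdiukhin et al. asks for a binary tree $\mathcal T$ with leaf set $V$ that minimizes
$$H(\mathcal T)=\sum_{u,v\in V}d_{uv}\,\mathrm{depth}(\mathrm{LCA}_{\mathcal T}(u,v)).$$
They reduce it to ($\star$) with $k=O(1/\varepsilon)$, which gives time $n^{\mathrm{poly}(1/\varepsilon)}$. The same reduction now gives linear time (Appendix F).

**Theorem 3.1.** *A $(1+\varepsilon)$-approximation for $H$ can be found with probability at least $2/3$ in time $n\cdot\mathrm{poly}(1/\varepsilon)+2^{O(\varepsilon^{-3}\log^2(1/\varepsilon))}$.*

## 4 Clustering Profiles and Pivot Trees

Put $\omega=k$ for single-metric instances and $\omega=k^3$ otherwise. We first need a crude estimate of the optimum, which we obtain in Appendix D.

**Lemma 4.1.** *In deterministic time $n\cdot\mathrm{poly}(k)+k^{O(\omega)}$, we can find either a labeling of cost $0$ or a number $\tau>0$ with $\tau/(6\rho^3)\le\mathrm{OPT}\le6\rho^2n^2\tau$.*

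After rescaling, $1\le\mathrm{OPT}\le\Delta/3$, where $\Delta=108\rho^5n^2$. Whenever we read a value $h(u,i)$ or $d^{ij}_{uv}$, we truncate it at $\Delta$. Truncation preserves $\rho$-metrics. A labeling of truncated cost less than $\Delta$ has the same cost as before, so the optimum and the $(1+\varepsilon)$-approximate solutions are unchanged. We work with this *normalized* instance from now on.

A *profile* consists of:

- a number $\Lambda\ge1$;
- a non-empty ordered list of distinct labels, which we rename $1,\dots,\kappa$;
- numbers $2n\ge N_1\ge\dots\ge N_\kappa\ge1$ and centers $c_1,\dots,c_\kappa\in V$.

Write $i\wedge j=\min(i,j)$. For $i\le\kappa$, define
$$F(u,i)=h(u,i)+\sum_{j\le\kappa}N_j\,d^{ij}_{u\,c_{i\wedge j}},\qquad w(u,i)=\frac{F(u,i)}{\Lambda}+\frac1{kN_i},\qquad f(u)=\min_{i\le\kappa}w(u,i).$$
The relaxed triangle inequality through $c_{i\wedge j}$ gives $d^{ij}_{uv}\le\rho\,(F(u,i)/N_j+F(v,j)/N_i)$. Therefore,
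$$h(u,i)\le\Lambda\, w(u,i),\qquad d^{ij}_{uv}\le\rho k\Lambda\,w(u,i)\,w(v,j).\tag{1}$$

For a labeling $\ell$, let $g(u)=\sum_vd^{\ell(u)\ell(v)}_{uv}$. A point $c\in C_i$ is *typical* if $g(c)$ is at most four times the average of $g$ on $C_i$. By Markov's inequality, at least $3/4$ of each cluster is typical. A profile *fits* $\ell$ if:

- it lists exactly the labels used by $\ell$;
- $\mathrm{cost}(\ell)\le\Lambda<2\,\mathrm{cost}(\ell)$;
- for each $i\le\kappa$, we have $|C_i|\le N_i<2|C_i|$, and $c_i$ is a typical point of $C_i$.

Set $M=21\rho^2$. The next three lemmas are proved in Appendix A. The first adapts Lemma B.2 of Avdiukhin et al.

**Lemma 4.2.** *For every labeling $\ell$, there is a function $\lambda\ge0$ with $\sum_u\lambda(u)\le Mk$ such that every profile fitting $\ell$ satisfies*
$$\sum_uw(u,\ell(u))\le M\qquad\text{and}\qquad w(u,\ell(u))\le\lambda(u)\ \text{ for all }u.$$

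**Lemma 4.3.** *Suppose a profile fits $\ell$, and let $\eta\in(0,1]$. Obtain $\ell^\eta$ by moving every point with $f(u)<\eta\,w(u,\ell(u))$ to a label that attains $f(u)$. Then:*

1. *$w(u,\ell^\eta(u))\le\min\{w(u,\ell(u)),\,f(u)/\eta\}$ for all $u$;*
2. *$\mathrm{cost}(\ell^\eta)\le\mathrm{cost}(\ell)+3\rho kM^2\eta\Lambda$;*
3. *each cluster $C_i$ gains at most $2\eta Mk|C_i|$ points.*

**Lemma 4.4.** *Let $\delta\in(0,1)$ and $\theta=\delta/(100\rho k^2M^2\ln(n+1))$. There is a labeling $\ell^*$ of cost at most $(1+\delta)\mathrm{OPT}$ with the following property. For every profile fitting $\ell^*$ and every $i\le\kappa$, more than half of the points $u\in C_i^*$ satisfy $f(u)\ge\theta/(kN_i)$.*

### 4.1 Bounding All Weights by a Few Pivots

Let $\nu=1/(2k^2n^2)$, and define the *scale* of $x\ge0$ as $\sigma(x)=\lceil\log_2\max(x/\nu,1)\rceil$. The pivot tree $\mathcal P$ has levels $0,\dots,k$, and the nodes of each level partition $V$.

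- Level $0$ groups the points by the vector $(\sigma(h(u,i)))_{i\in[k]}$.
- Every node $X$ receives a uniformly random *pivot* $p_X\in X$.
- If $X$ is at a level less than $k$, its children group its points by the vector $(\sigma(d^{ij}_{u\,p_X}))_{i,j\in[k]}$.

Let $p_a(u)$ be the pivot of the level-$a$ node containing $u$. For $\varphi\colon V\to[0,\infty)$, put
$$\widehat\varphi(u)=3\rho^2\sum_{a=0}^k\varphi(p_a(u)).$$
This function is constant on each leaf. After evaluating $\varphi$ at the pivots, we can compute $\sum_u\widehat\varphi(u)$, or sample a point proportionally to $\widehat\varphi$, in time $O(k|\mathcal P|)$.

The weight $w(\cdot,i)$ involves only the centers $c_1,\dots,c_i$. Hence the function
$$f_t(u)=\min\Big\{\frac1{kN_t},\ \min_{i<t}w(u,i)\Big\}$$
is known before $c_t$ is chosen. We prove the following lemma in Appendix B.

**Lemma 4.5.**

1. *The tree has $(k\log n)^{O(\omega)}$ nodes and can be built in time $n\cdot\mathrm{poly}(k)$.*
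2. *For every choice of pivots and every profile, $f\le\widehat f$ and $f_t\le\widehat{f_t}$ for all $t\le\kappa$.*
3. *For every fixed $\varphi$, we have $\mathbb E\sum_u\widehat\varphi(u)=3\rho^2(k+1)\sum_u\varphi(u)$.*

## 5 Main Algorithm

**Algorithm Outline.** We build the pivot tree and run $J$ independent trials. Stage I of a trial samples a profile. Stage II turns the profile into an implicitly described fractional labeling and estimates its cost. We then round the best candidate.

Identify a labeling with its indicator vector in $\mathbb R^{V\times[k]}$. Let $D$ be the symmetric matrix with entries $D_{(u,i),(v,j)}=d^{ij}_{uv}$, and put
$$Q(x)=\langle h,x\rangle+\langle Dx,x\rangle.$$
Suppose each point $u$ independently draws a label from a distribution $x(u,\cdot)$. Since $d^{ij}_{uu}=0$, the expected cost is exactly $Q(x)$.

We use the parameters
$$\delta=\frac{\varepsilon}{1000},\qquad Z=120\rho^2Mk^2,\qquad \eta=\frac{\delta}{3\rho kM^2},\qquad B=\frac Z\eta,\qquad K=\rho kB^2,$$
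$$R=\Big\lceil\frac K\delta\Big\rceil,\qquad q=\Big\lceil\Big(\frac{2kK}{\delta}\Big)^2\Big\rceil,\qquad \zeta=\frac{\delta}{4\rho k^2MB},\qquad s=\Big\lceil\frac{2\rho kM^2}{\delta^2}\ln\frac1\zeta\Big\rceil.$$
All of them and their inverses are at most $\mathrm{poly}(k/\varepsilon)$, and $s=O(k\varepsilon^{-2}\log(k/\varepsilon))$. Let $\Gamma=O(\log n)^{k+1}$ be the number of possible draws in step 2(a) below. With $\theta$ from Lemma 4.4, set
$$\pi=\frac1\Gamma\Big(\frac{\theta}{8kZ}\Big)^k\cdot\frac14(2kB)^{-s},\qquad J=\lceil3/\pi\rceil.$$

> **Algorithm 1: Approximation scheme**
>
> 1. Apply Lemma 4.1, and stop if it finds a labeling of cost $0$. Otherwise normalize the instance and build $\mathcal P$.
> 2. Repeat $J$ times:
>    - (a) Draw $\Lambda$ uniformly from the powers of two in $[1,2\Delta]$. Draw each $N_i$ uniformly from $0$ and the powers of two in $[1,2n]$. List the labels with $N_i>0$ by non-increasing $N_i$. If there are none, abandon the trial.
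>    - (b) For $t=1,\dots,\kappa$, draw $c_t$ proportionally to $\widehat{f_t}$.
>    - (c) Let $S=\sum_u\widehat f(u)$. If $S>Z$, abandon the trial. Otherwise set $\mu=\widehat f/S$.
>    - (d) Run Algorithm 2 to get a candidate $x$ and its score.
> 3. Round the candidate of least score independently at each point, and return the result. If there is no candidate, return any labeling.

**Stage I.** This stage consists of steps (a)–(c). Fix $\ell^*$ from Lemma 4.4 and its function $\lambda$ from Lemma 4.2. Neither depends on the algorithm's random choices. Call the tree *good* if $\sum_u\widehat\lambda(u)\le Z$.

**Lemma 5.1.** *The tree is good with probability at least $19/20$. Given a good tree, a trial reaches step (d) with a profile fitting $\ell^*$ with probability at least $\Gamma^{-1}(\theta/(8kZ))^k$.*

*Proof.* By Lemma 4.5, $\mathbb E\sum_u\widehat\lambda(u)\le6\rho^2Mk^2=Z/20$. The first claim follows from Markov's inequality.

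Since $1\le\mathrm{cost}(\ell^*)\le\Delta$, step (a) draws fitting labels, sizes, and $\Lambda$ with probability at least $1/\Gamma$. Suppose it does, and suppose $c_1,\dots,c_{t-1}$ are typical points of their clusters. For the analysis, complete them to a fitting profile by arbitrary typical centers. For $i\ge t$, we have $w(u,i)\ge1/(kN_i)\ge1/(kN_t)$. Hence the function $f$ of the completed profile satisfies
$$\min\{f,\,1/(kN_t)\}\le f_t\le f\le\lambda.$$
In particular, $\sum_u\widehat{f_t}(u)\le Z$.

By Lemma 4.4, at least $|C_t^*|/4\ge N_t/8$ points of $C^*_t$ are typical and also satisfy $\widehat{f_t}(u)\ge f_t(u)\ge\theta/(kN_t)$. So $c_t$ is a typical point of $C_t^*$ with probability at least $\theta/(8kZ)$. If this happens for every $t$, the sampled profile fits $\ell^*$. Then $f\le\lambda$, and so $S\le Z$. $\square$

**Stage II.** Every trial that reaches step (d) satisfies $f\le\widehat f\le Z\mu$, whether or not its guesses are right. This is what lets us evaluate wrong guesses reliably. In particular, $\mu$ is positive, and each point has a non-empty list
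$$L(u)=\{i\le\kappa: w(u,i)\le B\mu(u)\}.$$
The functions in the next procedure are evaluated on demand. Only the samples, their labels, and their $\mu$-values are stored.

> **Algorithm 2: Building a candidate from a profile and $\mu$**
>
> 1. Draw $s$ independent *tokens*. A token is blank with probability $1/2$. Otherwise it is a pair $(v,j)$, with $v\sim\mu$ and $j$ uniform in $[\kappa]$. Define
> $$Y(u,i)=\frac Ms\sum_{\text{tokens }(v,j)}\frac{d^{ij}_{uv}}{w(v,j)},\qquad E_0=(1+\delta)Y+\frac{\delta\Lambda}{M}\,w.$$
> 2. For $t=1,\dots,R$, let $y_t(u)$ be the first label $i\in L(u)$ that minimizes $\widetilde G_t(u,i)$, where
> $$\widetilde G_t=h+2\Big(1-\frac tR\Big)E_0+\frac2R\sum_{r=1}^{t-1}E_r.$$
> Then draw $q$ fresh independent points $v\sim\mu$, compute their labels $y_t(v)$, and let $E_t(u,i)$ be the average of $d^{\,i\,y_t(v)}_{uv}/\mu(v)$ over these points.
> 3. Return $x=\frac1R\sum_ty_t$. Its *score* is $\delta\Lambda$ plus a sampling estimate of $Q(x)$, specified in Appendix C.

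**Theorem 5.2.** *Suppose $f\le Z\mu$. Then Algorithm 2 has the following properties.*

1. *It uses $\mathrm{poly}(k/\varepsilon)\log J$ operations, draws from $\mu$, and evaluations of $\mu$. Afterwards, $x(u,\cdot)$ can be computed from $u$ and $\mu(u)$ in time $\mathrm{poly}(k/\varepsilon)$.*
2. *With probability at least $1-1/(20J)$, the score lies in $[Q(x),\,Q(x)+2\delta\Lambda]$.*
3. *If the profile fits a labeling $\ell$, then $Q(x)\le\mathrm{cost}(\ell)+16\delta\Lambda$ with probability at least $\frac14(2kB)^{-s}$.*

The proof is in Appendix C. We now combine the two stages.

*Proof of Theorem 2.1.* Given a good tree, each trial has probability at least $\pi$ of producing a profile that fits $\ell^*$ and a candidate with $Q(x)\le\mathrm{cost}(\ell^*)+16\delta\Lambda$. All $J$ trials fail to do so with probability at most $e^{-3}<1/20$. Thus, with probability at least $17/20$, some trial succeeds and all scores satisfy Theorem 5.2(2).

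A successful trial has $\Lambda<2\,\mathrm{cost}(\ell^*)\le4\,\mathrm{OPT}$. Its score is therefore at most $(1+\delta)\mathrm{OPT}+18\delta\cdot4\,\mathrm{OPT}$. Every score bounds the value of its candidate from above, so the selected candidate has
$$Q(x)\le(1+73\delta)\mathrm{OPT}.$$
The rounded labeling always costs at least OPT. By Markov's inequality, its excess over OPT is more than $\varepsilon\,\mathrm{OPT}$ with probability at most $73\delta/\varepsilon=0.073$. The total failure probability is less than $1/4$.

Steps 1 and 3 take time $n\cdot\mathrm{poly}(k/\varepsilon)+k^{O(\omega)}$, since $\mu(u)$ is determined by $S$ and the $k+1$ pivots of $u$. Step 2 takes time
$$J\,|\mathcal P|\,\mathrm{poly}(k/\varepsilon)\log J\le(\log n)^a\,T,\qquad a=O(\omega),\quad T=2^{O(\omega\log k+s\log(kB))}.$$
Since $\ln n\le2a\,n^{1/(2a)}$, this is at most $a^{O(a)}\sqrt n\,T\le n+a^{O(a)}T^2$. Finally, $s\log(kB)=O(k\varepsilon^{-2}\log^2(k/\varepsilon))$. Substituting $\omega=k$ or $\omega=k^3$ gives the two bounds. $\square$

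## 6 Conclusion

Weighted Metric Clustering has an approximation scheme whose running time is linear in the number of points, with the exponential dependence on $k$ and $1/\varepsilon$ confined to an additive term. This remains true for sums of objectives. Arbitrary prescribed cluster sizes, in contrast, rule out a PTAS under ETH.

We have not optimized the polynomial that multiplies $n$, and its degree is large. It would be interesting to reduce it, and to determine whether the factor $\varepsilon^{-2}$ in the exponent is necessary.

## A Properties of Profiles

*Proof of Lemma 4.2.* Write $\mathrm W^{ij}(X,X')=\sum_{u\in X,\,v\in X'}d^{ij}_{uv}$, and let
$$e_i=\sum_j\mathrm W^{ij}(c_{i\wedge j},C_j).$$
We bound $\sum_i|C_i|e_i$ in two parts. The terms with $j\ge i$ contribute at most $\sum_i|C_i|\,g(c_i)\le4\,\mathrm{cost}(\ell)$. For $j<i$, routing through each point of $C_i$ gives
$$|C_i|\,\mathrm W^{ij}(c_j,C_j)\le\rho\big(|C_j|\,\mathrm W^{ij}(c_j,C_i)+\mathrm W^{ij}(C_i,C_j)\big).$$
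These terms sum to at most $\rho\big(\sum_j|C_j|\,g(c_j)+\mathrm{cost}(\ell)\big)\le5\rho\,\mathrm{cost}(\ell)$. Thus
$$\sum_i|C_i|\,e_i\le9\rho\,\mathrm{cost}(\ell).\tag{2}$$

For any points $u,c$, routing through $C_j$ gives $N_jd^{ij}_{uc}\le2\rho\,(\mathrm W^{ij}(u,C_j)+\mathrm W^{ij}(c,C_j))$. Hence, for $u\in C_i$,
$$F(u,i)\le h(u,i)+2\rho\,g(u)+2\rho\,e_i.\tag{3}$$
Summing (3) and using (2), we get $\sum_uF(u,\ell(u))\le20\rho^2\Lambda$. Also $\sum_i|C_i|/(kN_i)\le1$. This proves the first inequality.

For $u\in C_i$, define
$$\lambda(u)=\frac{h(u,i)+2\rho\,g(u)}{\mathrm{cost}(\ell)}+\frac{19\rho^2}{|C_i|}.$$
This function depends only on $\ell$, and its sum is at most $2\rho+19\rho^2k\le Mk$. By (2), $e_i\le9\rho\Lambda/|C_i|$. So (3) gives $w(u,i)\le\lambda(u)$. $\square$

*Proof of Lemma 4.3.* Item 1 holds by construction. By Lemma 4.2, the new weights of the moved points sum to at most $\eta M$, and the new weights of all points sum to at most $M$. By (1), the terms of $\mathrm{cost}(\ell^\eta)$ that involve a moved point sum to at most
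$$\Lambda\eta M+2\rho k\Lambda\cdot\eta M\cdot M\le3\rho kM^2\eta\Lambda.$$
The other terms do not change, which proves item 2. A point moved into $C_i$ has new weight at least $1/(kN_i)$. So at most $\eta MkN_i\le2\eta Mk|C_i|$ points move there. Unused labels gain no points. $\square$

*Proof of Lemma 4.4.* Put $\gamma=\delta/(k\ln(n+1))\le1/k$, so that $\theta=\gamma/(100\rho kM^2)$. Let $\ell^*$ minimize
$$\Phi(\ell)=\mathrm{cost}(\ell)+\gamma\,\mathrm{OPT}\sum_{i=1}^k\ln(1+|C_i|).$$
The penalty lies in $[0,\delta\,\mathrm{OPT}]$, so $\mathrm{cost}(\ell^*)\le(1+\delta)\mathrm{OPT}$.

Take any profile that fits $\ell^*$, and apply Lemma 4.3 with parameter $\theta$. Since $\Lambda\le4\,\mathrm{OPT}$, the cost increases by at most $0.12\,\gamma\,\mathrm{OPT}$. Put $\xi=2\theta Mk$, and note that $k\xi\le1/8$. By item 3, each term $\ln(1+|C^*_j|)$ increases by at most $\xi$.

Suppose at least half of a non-empty cluster $C_i^*$ is moved. Since $(1+m/2)/(1+m)\le3/4$ for $m\ge1$, the change in its term is at most $\ln(3/4+\xi)\le-1/4+\xi$. The penalty then decreases by at least $\gamma\,\mathrm{OPT}/8$. This exceeds the increase in cost, contradicting the minimality of $\Phi(\ell^*)$.

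So more than half of $C_i^*$ stays. These points satisfy $f(u)\ge\theta\,w(u,i)\ge\theta/(kN_i)$. $\square$

## B Proof of Lemma 4.5

**Item 1.** On $[0,\Delta]$, the function $\sigma$ takes $m=O(\log(kn))$ values. Level $0$ has at most $m^k$ nodes, and each node has at most $m^{k^2}$ children.

In a single-metric instance, every coordinate of the vector that defines the children is a non-decreasing function of the one number $d_{u\,p_X}$. This remains true after truncation. So each node has at most $k^2m$ children.

In both cases, the tree has $(k\log n)^{O(\omega)}$ nodes. Each level is built by radix sorting $n$ tuples of length $O(k^2)$, consisting of the parent node and the scales.

**Item 2.** Let $\varphi$ be $f$ or $f_t$. It is the minimum of at most $k$ functions, each of which is either a constant or some $w(\cdot,i)$. Fix $u$. By the pigeonhole principle, there are levels $a<b$ such that the same function attains the minimum at $p=p_a(u)$ and at $p'=p_b(u)$. If this function is the constant, then $\varphi(u)\le\varphi(p)\le\widehat\varphi(u)$.

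Otherwise it is $w(\cdot,i)$. Observe that $\sigma(x)=\sigma(y)$ implies $x\le2y+\nu$. The points $u$ and $p$ share a node at level $0$. The points $u$ and $p'$ share a node at level $a+1$. Hence
$$h(u,i)\le2h(p,i)+\nu,\qquad d^{ij}_{up}\le2d^{ij}_{p'p}+\nu\quad\text{for all }j.$$
For any point $c$, it follows that
$$d^{ij}_{uc}\le\rho\big(2d^{ij}_{p'p}+\nu+d^{ij}_{pc}\big)\le3\rho^2\big(d^{ij}_{pc}+d^{ij}_{p'c}\big)+\rho\nu.$$
Substituting into the definition of $F$ gives
$$F(u,i)\le3\rho^2\big(F(p,i)+F(p',i)\big)+(1+2\rho kn)\nu.$$
The last term is at most $3\rho/(2kn)\le3\rho/(kN_i)$. Since $\Lambda\ge1$ and $3\rho+1\le6\rho^2$,
$$\varphi(u)\le w(u,i)\le3\rho^2\big(w(p,i)+w(p',i)\big)=3\rho^2\big(\varphi(p)+\varphi(p')\big)\le\widehat\varphi(u).$$

**Item 3.** We have $\sum_u\widehat\varphi(u)=3\rho^2\sum_X|X|\,\varphi(p_X)$, where $X$ ranges over all nodes. Conditioned on the partition at one level, each of its nodes satisfies $\mathbb E\big[|X|\varphi(p_X)\big]=\sum_{u\in X}\varphi(u)$. Summing over the $k+1$ levels proves the claim. $\square$

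## C Proof of Theorem 5.2

In this appendix, vectors are restricted to the coordinates $(u,i)$ with $i\in L(u)$. By (1), on these coordinates,
$$h(u,i)\le B\Lambda\,\mu(u),\qquad d^{ij}_{uv}\le K\Lambda\,\mu(u)\mu(v).\tag{4}$$

**Item 1.** Computing $y_t(u)$ requires the list $L(u)$ and the distances from $u$ to at most $s+Rq$ stored points, whose labels are already known. This takes time $\mathrm{poly}(k/\varepsilon)$. Steps 1 and 2 draw at most $s+Rq$ points. The samples for step 3 are counted next.

**Item 2.** Independently draw $u,v\sim\mu$ and uniform $t,t'\in[R]$. The random variable
$$\frac{h(u,y_t(u))}{\mu(u)}+\frac{d^{\,y_t(u)\,y_{t'}(v)}_{uv}}{\mu(u)\mu(v)}$$
has mean $Q(x)$. By (4), it lies in $[0,2K\Lambda]$. The estimate in step 3 is the average of $O(K^2\delta^{-2}\log J)$ independent copies. By Hoeffding's inequality, its error exceeds $\delta\Lambda$ with probability at most $1/(20J)$.

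**Item 3.** Let $z=\ell^\eta$. By Lemma 4.3, $w(u,z(u))\le f(u)/\eta\le B\mu(u)$, so $z$ respects the lists. Moreover,
$$\langle w,z\rangle\le M,\qquad Q(z)\le\mathrm{cost}(\ell)+\delta\Lambda\le2\Lambda.\tag{5}$$
We first show that $E_0$ has a chance to be a good substitute for $Dz$.

**Claim C.1.** *With probability at least $\frac12(2kB)^{-s}$, every labeling $y$ that respects the lists satisfies $\langle Dz-E_0,\,y-z\rangle\le6\delta\Lambda$.*

*Proof.* Define an *ideal* token to equal $(v,z(v))$ with probability $w(v,z(v))/M$, and to be blank with the remaining probability. This is a distribution by (5).

An actual token equals $(v,z(v))$ with probability at least $\mu(v)/(2k)\ge w(v,z(v))/(2kB)$, and it is blank with probability $1/2$. So the actual probability of any sequence of tokens is at least $(2kB)^{-s}$ times its ideal probability. It suffices to prove that the conclusion holds with probability at least $1/2$ for ideal tokens.

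*Underestimates.* Fix a coordinate $(u,i)$. By (1), $Y(u,i)$ is an average of $s$ independent variables in $[0,b]$, where $b=\rho kM\Lambda\,w(u,i)$. Their mean is $m=(Dz)(u,i)$. Put $a=\delta\Lambda\,w(u,i)/M$.

The event $E_0(u,i)<m$ is impossible if $m=0$. Otherwise it means that $Y(u,i)<m-t$, where $t=(\delta m+a)/(1+\delta)$. Since $t^2\ge\delta ma$, the multiplicative Chernoff bound gives
$$\Pr[E_0(u,i)<m]\le\exp\Big(-\frac{st^2}{2mb}\Big)\le\exp\Big(-\frac{s\delta^2}{2\rho kM^2}\Big)\le\zeta.$$
The shortfall at this coordinate is at most $m\le b\le\rho kMB\Lambda\,\mu(u)$. Therefore
$$\mathbb E\,\|(Dz-E_0)_+\|_1\le\zeta\rho k^2MB\Lambda=\delta\Lambda/4.$$
With probability at least $3/4$, this norm is at most $\delta\Lambda$. In that case $\langle Dz-E_0,y\rangle\le\delta\Lambda$ for every $y$.

*Overestimates.* The quantity $\langle Y,z\rangle$ is an average of $s$ independent variables in $[0,\rho kM^2\Lambda]$ with mean $\langle Dz,z\rangle\le2\Lambda$. Since $\ln(1/\zeta)\ge4$, its variance is at most $2\rho kM^2\Lambda^2/s\le\delta^2\Lambda^2/4$. By Chebyshev's inequality, $\langle Y,z\rangle\le\langle Dz,z\rangle+\delta\Lambda$ with probability at least $3/4$. In that case, by (5),
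$$\langle E_0-Dz,z\rangle\le2\delta\Lambda+(1+\delta)\delta\Lambda+\delta\Lambda\le5\delta\Lambda.$$
Both events hold with probability at least $1/2$, and adding the two bounds proves the claim. $\square$

**Claim C.2.** *Conditioned on any tokens, $\frac1R\sum_{r=1}^R\|Dy_r-E_r\|_1\le\delta\Lambda$ with probability at least $1/2$.*

*Proof.* Condition on everything before the sample of round $r$, which fixes $y_r$. By (4), $E_r(u,i)$ is an average of $q$ independent variables in $[0,K\Lambda\mu(u)]$ with mean $(Dy_r)(u,i)$. Its expected absolute error is at most $K\Lambda\mu(u)/\sqrt q$. Summing over coordinates gives
$$\mathbb E\|Dy_r-E_r\|_1\le kK\Lambda/\sqrt q\le\delta\Lambda/2.$$
Average over $r$ and apply Markov's inequality. $\square$

The conclusions of both claims hold with probability at least $\frac14(2kB)^{-s}$. Assume that they do, and define
$$G_t=h+2\Big(1-\frac tR\Big)Dz+\frac2R\sum_{r=1}^{t-1}Dy_r.$$
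The labeling $y_t$ minimizes $\widetilde G_t$ at each point, so $\langle\widetilde G_t,y_t-z\rangle\le0$. The entries of $y_t-z$ lie in $[-1,1]$. Hence
$$\langle G_t,y_t-z\rangle\le\langle G_t-\widetilde G_t,\,y_t-z\rangle\le12\delta\Lambda+2\delta\Lambda.\tag{6}$$

Now average the left side over $t$. The term $\langle Dz,y_r\rangle$ appears with coefficient $\frac2R(1-\frac rR)-\frac{2(R-r)}{R^2}=0$. What remains is
$$\begin{aligned}\frac1R\sum_t\langle G_t,y_t-z\rangle&=\langle h,x-z\rangle-\Big(1-\frac1R\Big)\langle Dz,z\rangle+\frac2{R^2}\sum_{r<t}\langle Dy_r,y_t\rangle\\&=Q(x)-Q(z)+\frac1R\langle Dz,z\rangle-\frac1{R^2}\sum_t\langle Dy_t,y_t\rangle.\end{aligned}$$
By (4), $\langle Dy_t,y_t\rangle\le K\Lambda$, so the subtracted sum is at most $K\Lambda/R\le\delta\Lambda$. Together with (5) and (6), this gives
$$Q(x)\le Q(z)+15\delta\Lambda\le\mathrm{cost}(\ell)+16\delta\Lambda.\qquad\square$$

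## D Proof of Lemma 4.1

Here the instance is not normalized. For a labeling $\ell$ of a set $U\subseteq V$, let $\beta(\ell)$ be the largest single term of its cost. Let $\beta(U)$ be the minimum of $\beta(\ell)$ over labelings of $U$. Then
$$\beta(U)\le\beta(V)\le\mathrm{OPT}\le2n^2\beta(V).$$
It suffices to find a labeling of cost $0$ or a number $\tau>0$ with
$$\tau/(6\rho^3)\le\beta(V)\le3\rho^2\tau.\tag{7}$$
We first treat small sets by a variant of the farthest-point traversal of Gonzalez [1985].

**Claim D.1.** *For non-empty $U$, in time $k!\,\mathrm{poly}(k)\,|U|$ we can find a labeling $\ell_U$ of $U$ and a number $\mathrm{val}(U)$ with $\beta(\ell_U)\le\mathrm{val}(U)\le3\rho^2\beta(U)$.*

*Proof.* Try every ordering of the labels, renaming them $1,\dots,k$ in that order. Start from a fixed point $c_1\in U$. For $t=1,\dots,k$, let
$$r_t(u)=\min_{i\le t}\ \max\Big\{h(u,i),\ \max_{j\le t}d^{ij}_{uc_j}\Big\},$$
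and let $c_{t+1}$ be the first point of $U$ that maximizes $r_t$. Put
$$r=\max\Big\{r_t(c_{t+1}),\ \max_{i,j\le t}d^{ij}_{c_ic_j}\Big\}.$$
Give each point a label that attains $r_t(u)$. Its assignment cost is at most $r$. If $u$ and $v$ get labels $i$ and $j$, the path $u,c_j,c_i,v$ shows that $d^{ij}_{uv}\le3\rho^2r$. We return the labeling with the least $r$ over all orderings and all $t$, and set $\mathrm{val}(U)=3\rho^2r$.

Let $\ell$ attain $\beta(U)$. The point $c_{t+1}$ depends only on the first $t$ labels of the ordering. So we can build an ordering by appending the $\ell$-label of the next center until a label repeats. This gives some $t\le k$ with $\ell(c_j)=j$ for $j\le t$ and $\ell(c_{t+1})\le t$. For this ordering and this $t$, we have $r\le\beta(U)$. $\square$

Call $U$ *$\tau$-representative* if every $u\notin U$ has witnesses $p_0,\dots,p_k\in U$ such that, for all $a<b$ and all $i,j$,
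$$h(p_a,i)\le\tau\ \Rightarrow\ h(u,i)\le\tau,\qquad d^{ij}_{p_bp_a}\le\tau\ \Rightarrow\ d^{ij}_{up_a}\le\tau.$$

**Claim D.2.** *If $U$ is $\tau$-representative and $2\rho\,\mathrm{val}(U)\le\tau$, then $\ell_U$ extends to a labeling $\ell$ of $V$ with $\beta(\ell)\le3\rho^2\tau$. Given the witnesses, this takes time $n\cdot\mathrm{poly}(k)$.*

*Proof.* For $u\notin U$, two witnesses $p_a,p_b$ with $a<b$ have the same label $i$. Give $u$ this label, and put $p(u)=p_a$. Then $h(u,i)\le\tau$.

Suppose some $v\in U$ has label $j$. Routing through $v$ gives $d^{ij}_{p_bp_a}\le2\rho\,\mathrm{val}(U)\le\tau$, and hence $d^{ij}_{u\,p(u)}\le\tau$.

For $u\in U$, put $p(u)=u$. The extension uses no new labels. So, for any $u,v\in V$ with labels $i,j$, each step of the path $u,p(u),p(v),v$ has $d^{ij}$-length at most $\tau$. Thus $d^{ij}_{uv}\le3\rho^2\tau$. $\square$

**Testing a Threshold.** Given $\tau\ge0$, build a pivot tree with arbitrary pivots, using the two-valued function $\mathbb 1\{x>\tau\}$ in place of $\sigma$. By the count in Appendix B, it has $k^{O(\omega)}$ nodes. Its pivots form a $\tau$-representative set $U$, with witnesses $p_a(u)$.

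*Accept* $\tau$ if $2\rho\,\mathrm{val}(U)\le\tau$, and *reject* it otherwise. By Claim D.2, acceptance implies $\beta(V)\le3\rho^2\tau$. By Claim D.1, rejection implies $\tau<6\rho^3\beta(V)$. A test takes time $n\cdot\mathrm{poly}(k)+k^{O(\omega)}$.

**Finding the Threshold.** First test $0$. If it is accepted, Claim D.2 gives a labeling of cost $0$. Otherwise $\beta(V)>0$, and we use a truncated form of parametric search [Megiddo, 1983]. We maintain an interval $[\tau_-,\tau_+)$, initially $[0,\infty)$, in which $\tau_-$ is rejected and $\tau_+$ is accepted or infinite. We build one tree that is valid for all thresholds in this interval.

Each level of the tree is determined by comparing at most $k^2n$ input values with the threshold. While more than $n/k!$ of these values lie in $(\tau_-,\tau_+)$, test the median of those values and move the appropriate endpoint to it. Each test at least halves their number, so $O(k\log k)$ tests suffice.

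Next, *set aside* every point that still has one of its values in the open interval. For all other points, each comparison has the same outcome throughout $[\tau_-,\tau_+)$. Form the level from these points, choose its pivots, and continue.

At the end, let $U$ contain all pivots and all points set aside. It is $\tau$-representative for every $\tau$ in the final interval, and
$$|U|\le(k+1)\,n/k!+k^{O(\omega)}.$$
Hence we can compute $\mathrm{val}(U)$ within the stated time. Return $\tau=\max\{\tau_-,\,2\rho\,\mathrm{val}(U)\}$.

Both numbers in this maximum are at most $6\rho^3\beta(V)$, which is the left inequality of (7). If $\tau<\tau_+$, the right inequality follows from Claim D.2. Otherwise $\tau_+$ was accepted, so $\beta(V)\le3\rho^2\tau_+\le3\rho^2\tau$. Since $\beta(V)>0$, we also have $\tau>0$. $\square$

## E Proof of Proposition 2.2

**Item 1.** Take a graph on $k$ vertices and an integer $t\le k$. Let $\mathbf A$ be its adjacency matrix plus the identity, and let $V$ consist of $t$ points at mutual distance $1$. A labeling costs $0$ exactly when it maps $V$ injectively to an independent set. So any finite approximation decides Independent Set. Under ETH, that problem has no $2^{o(k)}$-time algorithm on $k$-vertex graphs [Impagliazzo, Paturi, and Zane, 2001].

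**Item 2.** Manurangsi [2017] proved that, under ETH, there is a constant $c$ such that no polynomial-time algorithm, given an $n$-vertex graph and an integer $t$, distinguishes the following cases: the graph has a $t$-clique, or every $t$-vertex subgraph has edge density at most $n^{-1/(\log\log n)^c}$.

Put distance $1$ on edges and $2$ on non-edges. Take $\mathbf A=\mathrm{diag}(1,0)$ and require $|C_1|=t$. If $C_1$ has edge density $\alpha$, the cost is $t(t-1)(2-\alpha)$. The two cases therefore differ by a factor of $2-o(1)$. $\square$

## F Proof of Theorem 3.1

We include a short analysis of the reduction of Avdiukhin et al. A *random balanced tree* on a set is obtained by recursively halving a random permutation. It takes linear time to build. Each split separates a given pair with probability at least $1/2$, so the expected depth of the pair's LCA is at most $1$.

Consider an optimal tree, and let $H^*$ be its cost. Let $\alpha_j$ be the total distance over pairs whose LCA has depth at least $j$. Put $S_j=\sum_{j'\ge j}\alpha_{j'}$, so that $H^*=S_1$. Replacing the subtrees at depth $j$ by random balanced trees cannot reduce the cost. Hence $S_{j+1}\le\alpha_j=S_j-S_{j+1}$, and so
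$$\alpha_t\le S_t\le2^{1-t}H^*.$$

Let $k=2^t$ be the least power of two that is at least $200/\varepsilon$. Identify the labels with the leaves of a complete binary tree of depth $t$. For $i\ne j$, let $A_{ij}$ be the depth of their LCA, and let $A_{ii}=t+1$. Label each point by the first $t$ steps of its path in the optimal tree, padding shorter paths arbitrarily. This labeling costs at most $H^*+\alpha_t\le(1+\varepsilon/100)H^*$.

Apply Theorem 2.1 with accuracy $\varepsilon/100$. With probability at least $3/4$, we obtain a labeling of cost at most $(1+\varepsilon/40)H^*$. Attach a random balanced tree for each cluster at its leaf. Delete empty branches and contract nodes with one child, which can only decrease depths.

The expected cost of the resulting tree is at most the cost of the labeling. By Markov's inequality applied to the excess over $H^*$, the tree costs more than $(1+\varepsilon)H^*$ with probability at most $1/40$. The overall success probability is at least $2/3$, and the running time follows from $k=O(1/\varepsilon)$. $\square$
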